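\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Ksf}{{\sf K}}
\newcommand{\Lsf}{{\sf L}}
\newcommand{\Msf}{{\sf M}}
\newcommand{\Nsf}{{\sf N}}
\newcommand{\Nr}{{\sf N_r}}
\newcommand{\Rsf}{{\sf R}}
\newcommand{\Ssf}{{\sf S}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\title{A Short Explicit Proof for Secure Gradient Coding
with Uncoded Groupwise Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $(\Ksf,\Nsf,\Nr,\Msf,\Ssf)$ secure gradient coding problem, each of
$\Ksf$ datasets is stored on at least $\Msf$ of $\Nsf$ servers, and every
$\Ssf$ servers share an independent key. A user must learn the sum of the
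gradients from any $\Nr$ servers, and nothing more from all $\Nsf$.
You \emph{et al.} established an achievable communication cost through a
random construction. We give a short deterministic proof of their theorem.
It covers every data assignment and all $\Nsf-\Nr<\Msf<\Nsf$, which is the
whole range where their cost is defined and positive. As in their work, the
gradient length is a large multiple of a fixed integer. We index the key
symbols by ordered tuples of servers, after which encoding and decoding both
follow from one block-triangular matrix with Vandermonde diagonal blocks.
The scheme works for every $2\le\Ssf\le\Nsf$, with a modified cost when
$\Ssf\le\Nsf-\Nr$. When $\Ssf>\Nsf-\Nr$, its cost is optimal for the
worst-case data assignment if $\Ssf>\Msf$, and within a factor
$\Ssf/(\Ssf-1)\le2$ of optimal otherwise.
\end{abstract}

\section{Introduction}
\label{sec: intro}

When training is spread over many servers, the time needed to aggregate their
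gradients depends on the length of their messages and on the slowest servers.
Gradient coding~\cite{tandon} replicates the data so that the aggregate can
be decoded without waiting for stragglers. Ye and Abbe~\cite{ye} showed that
further replication shortens the messages. Jahani-Nezhad and
Maddah-Ali~\cite{jahani} used polynomial codes to find the optimal cost of
linear schemes when the data assignment is arbitrary and fixed in advance.

Wan \emph{et al.}~\cite{wan22} added the requirement that the messages reveal
only the aggregate, and met it with correlated keys from a trusted source.
Uncoded groupwise keys need no such source, since they are independent and
each belongs to one group of servers. They were studied for secure summation
in~\cite{zhaosum} and for secure aggregation with dropouts in~\cite{wan24}.

You, Wan, Zhang, Huang, Qiu, and Caire~\cite{you} brought these keys into
gradient coding. Their main theorem gives an achievable cost for arbitrary
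data assignment. Its proof, the only one we know of, draws a random coding
matrix with a prescribed pattern of zeros. Two families of Hall-type
inequalities are imposed so that the relevant minors do not vanish
identically, and these are verified through the monotonicity of a binomial
expression. The Schwartz--Zippel lemma then makes all the minors nonzero at
once, and an entropy calculation gives security.

This paper replaces that argument by an explicit code, whose verification
needs only the invertibility of Vandermonde matrices.

\subsection{Main Contributions}
We prove the achievability theorem of~\cite{you} in full, with the same key
size, for $\Nsf-\Nr<\Msf<\Nsf$ and suitably large gradient length. The idea is
to give each key one symbol for every \emph{ordering} of its group. For any
set $\Tc$ of servers, we charge an ordered tuple to its first entry in $\Tc$.
This divides the key symbols seen by $\Tc$ equally among its members, and it
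also gives an order in which to solve for them. The resulting
Lemma~\ref{lm: triangular} is applied once to the servers that lack a dataset
and once to the servers that respond. No random coding, matching condition, or
binomial inequality enters the achievability proof.

The same proof shows that the condition $\Ssf\ge\Nsf-\Nr+2$ imposed
in~\cite{you} can be relaxed to $\Ssf\ge2$, with a modified cost for
$\Ssf\le\Nsf-\Nr$. We also reprove the order optimality result of~\cite{you}
for $\Ssf>\Nsf-\Nr$, with the factor $2$ sharpened to $\Ssf/(\Ssf-1)$.

Several ingredients come from earlier work. We keep the outline
of~\cite{you}: the servers encode the sum together with a key-masked auxiliary
vector, chosen to cancel the gradients that a server lacks. Polynomial
evaluation is standard in gradient coding~\cite{ye,jahani}. For $\Ssf=2$, the
use of two symbols per pair of nodes resembles the cooperative regenerating
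codes of~\cite{shum,wang}, which suggested the ordered tuples. The use of
nested sets of symbols for different thresholds is in the spirit of staircase
codes~\cite{bitar}. Yi \emph{et al.}~\cite{yi} gave an explicit
Vandermonde-based scheme with pairwise keys for secure aggregation with
collusion, in a model without replication or stragglers. To our knowledge,
Lemma~\ref{lm: triangular} and its use here are new.

\textit{Paper Organization.}
Section~\ref{sec: system} recalls the model and Section~\ref{sec: main} states
the results. The scheme and its complete proof are in
Section~\ref{sec: scheme}, followed by concluding remarks in
Section~\ref{sec: conclusion}. Appendix~\ref{pr: order} treats optimality.

\textit{Notation.}
We write $[x]=\{1,\ldots,x\}$ and $(x)_j=x(x-1)\cdots(x-j+1)$, with $(x)_0=1$.
We use $\binom{x}{y}=0$ for $0\le x<y$, and $0^0=1$. The field with $q$
elements is $\FF_q$.

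\section{System Model}
\label{sec: system}
The model is that of~\cite{you}. There are $\Nsf$ servers and $\Ksf$ datasets,
whose gradients are $g_1,\ldots,g_\Ksf\in\FF_q^\Lsf$. The user wants
$g=\sum_{k}g_k$. Every set $\Vc\subseteq[\Nsf]$ of $\Ssf$ servers shares a key
$Q_\Vc$. The keys are independent of one another and of the gradients.

\textit{Data Assignment}:
Dataset $k$ is stored on a set $\Dc_k\subseteq[\Nsf]$ of servers, with
$|\Dc_k|\ge\Msf$. These sets are given and otherwise arbitrary.

\textit{Encoding}:
Server $i$ sends a message $X_i$, which must be a function of
\begin{equation}
\label{eq: local}
(g_k: i\in\Dc_k)\quad\text{and}\quad(Q_\Vc: i\in\Vc).
\end{equation}

\textit{Decoding}:
For each $\Uc\subseteq[\Nsf]$ with $|\Uc|=\Nr$, the messages
$(X_i:i\in\Uc)$ must determine $g$. Security requires
\begin{equation}
\label{eq: security}
I(X_1,\ldots,X_\Nsf;\,g_1,\ldots,g_\Ksf\mid g)=0.
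\end{equation}

The communication cost is $\max_i|X_i|/\Lsf$, where $|X_i|$ counts symbols of
$\FF_q$. As in~\cite{you}, $\Lsf$ may be taken large. Let $\Rsf^*$ be the
infimum of the costs that can be achieved for every data assignment, with
independent uniform gradients. Our scheme does not depend on the distribution
of the gradients.

We assume throughout that
\begin{equation}
\label{eq: range}
\Nsf-\Nr<\Msf<\Nsf,\qquad 2\le\Ssf\le\Nsf.
\end{equation}
This loses nothing from the theorem of~\cite{you}, which assumes
$\Ssf\ge\Nsf-\Nr+2$. If $\Msf\le\Nsf-\Nr$, a dataset may be missing from all
responding servers, and decoding is impossible. If $\Msf=\Nsf$, the
formula~\eqref{eq: you} below reads $0/0$. In that case every server knows
$g$, and a Reed--Solomon encoding of $g$ achieves cost $1/\Nr$ without keys.

The benchmark is the optimal cost of linear schemes without
security~\cite{jahani},
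\begin{equation}
\Rsf_{\rm n}^*=\frac{1}{\Nr-\Nsf+\Msf}.
\end{equation}

\section{Main Results}
\label{sec: main}
The number of keys held by at least one of $t$ given servers is
\begin{equation}
\Omega_t=\binom{\Nsf}{\Ssf}-\binom{\Nsf-t}{\Ssf}.
\end{equation}

\begin{theorem}[Achievable Communication Cost]
\label{thm: cost}
Assume~\eqref{eq: range}. For every data assignment, every field $\FF_q$, and
every sufficiently large $\Lsf$ divisible by the integer $n$
in~\eqref{eq: rn}, there is a secure scheme with cost
\begin{equation}
\label{eq: cost}
\Rsf=\frac{\Omega_{\Nsf-\Msf}}
{\Omega_{\Nsf-\Msf}\,\Nr-\Omega_{\Nr}(\Nsf-\Msf)}.
\end{equation}
In particular, if $\Ssf>\Nsf-\Nr$, then $\Omega_{\Nr}=\binom{\Nsf}{\Ssf}$ and
\begin{equation}
\label{eq: you}
\Rsf=\frac{\binom{\Nsf}{\Ssf}-\binom{\Msf}{\Ssf}}
{\left(\binom{\Nsf}{\Ssf}-\binom{\Msf}{\Ssf}\right)\Nr
-\binom{\Nsf}{\Ssf}(\Nsf-\Msf)}.
\end{equation}
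\end{theorem}

Formula~\eqref{eq: you} for $\Ssf\ge\Nsf-\Nr+2$ is~\cite[Theorem~1]{you}. That
condition was imposed there so that each key reaches the user through two
servers. We do not need it, because one server sends several symbols, and some
of them can serve to remove a key from the others.

The next statement contains~\cite[Theorem~2]{you}. It is proved in
Appendix~\ref{pr: order} and is not used for Theorem~\ref{thm: cost}.

\begin{theorem}[(Order) Optimality]
\label{thm: order}
Assume~\eqref{eq: range} and $\Ssf>\Nsf-\Nr$. If $\Ssf>\Msf$, then
$\Rsf=\Rsf^*=\Rsf_{\rm n}^*$. If $\Ssf\le\Msf$, then
\begin{equation}
\Rsf_{\rm n}^*\le\Rsf^*\le\Rsf\le\frac{\Ssf}{\Ssf-1}\,\Rsf_{\rm n}^*
\le2\Rsf_{\rm n}^*.
\end{equation}
\end{theorem}

\section{Proof of Theorem~\ref{thm: cost}: Achievable Scheme}
\label{sec: scheme}

\subsection{Example: $(\Ksf,\Nsf,\Nr,\Msf,\Ssf)=(3,4,4,2,2)$}
Here~\eqref{eq: you} gives $\Rsf=5/8$. We take $q=5$ and $\Lsf=8$. The general
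proof does not rely on this example.

\paragraph*{Data assignment}
Let $\Dc_1=\{3,4\}$, $\Dc_2=\{2,4\}$, and $\Dc_3=\{1,2\}$. Servers $u$ and $i$
share two uniform symbols $Q_{ui}$ and $Q_{iu}$. Thus the keys form a vector
$Q$ indexed by the $12$ ordered pairs.

\paragraph*{Encoding}
Read $g_k$ as the coefficients of two polynomials $A_k,B_k$ of degree at most
$3$, and put $A=\sum_kA_k$ and $B=\sum_kB_k$. Let $z=Q+y_1+y_2+y_3$, where the
vector $y_k$ will depend only on $g_k$. Server $i$ sends the five symbols
\begin{equation*}
(z_{iu})_{u\ne i},\qquad A(i)+\sum_{u\ne i}z_{ui},\qquad
B(i)+\sum_{u\ne i}u\,z_{ui}.
\end{equation*}
Servers $1$ and $2$ lack $g_1$. For $i\in\{1,2\}$ we therefore set
\begin{equation*}
(y_1)_{3i}=B_1(i)-4A_1(i),\qquad (y_1)_{4i}=3A_1(i)-B_1(i),
\end{equation*}
and we set the other entries of $y_1$ to zero. Then $y_1$ contributes nothing
to the first three symbols of these two servers, and it contributes $-A_1(i)$
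and $-B_1(i)$ to the last two. Hence $g_1$ drops out of $X_1$ and $X_2$. The
vectors $y_2$ and $y_3$ are found from $2\times2$ Vandermonde systems in the
same way.

\paragraph*{Decoding}
The first three symbols of the four messages list all of $z$. After
subtracting the sums, the user has four values of each of $A$ and $B$, and
interpolates.

\paragraph*{Security}
The messages are functions of $A$, $B$, and $z$, and $z$ is uniform whatever
the gradients are.

\subsection{General scheme}
Let $\Pc$ be the set of ordered $\Ssf$-tuples $v=(v_1,\ldots,v_\Ssf)$ of
distinct servers. Take any $m$ with $q^m\ge|\Pc|$, and regard $m$ symbols of
$\FF_q$ as one symbol of $\FF=\FF_{q^m}$, as in~\cite{zhaodrop}. This
identification respects addition. Since $|\FF|\ge|\Pc|\ge\Nsf$, we can fix
distinct elements $\theta_v\in\FF$ for $v\in\Pc$, and distinct elements
$a_1,\ldots,a_\Nsf\in\FF$.

\emph{Key assignment:}
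The key $Q_\Vc$ consists of $\Ssf!$ independent uniform symbols $Q_v\in\FF$,
one for each ordering $v$ of $\Vc$. So $Q=(Q_v)_{v\in\Pc}$ is uniform on
$\FF^\Pc$. For a server $i$, a position $j\in[\Ssf]$, and an integer $e\ge0$,
define the linear form
\begin{equation}
\label{eq: forms}
p_{i,j,e}(z)=\sum_{v\in\Pc:\;v_j=i}\theta_v^{\,e}\,z_v,\qquad z\in\FF^\Pc.
\end{equation}
It involves only tuples containing $i$, so server $i$ can compute
$p_{i,j,e}(Q)$.

Let $\Tc$ be a set of $t\ge1$ servers. A tuple \emph{meets} $\Tc$ if one of
its entries lies in $\Tc$. Sorting these tuples by their first such entry
partitions them into the classes
\begin{equation*}
\Pc_{i,j}=\{v\in\Pc: v_j=i,\ v_1,\ldots,v_{j-1}\notin\Tc\},
\end{equation*}
where $i\in\Tc$ and $j\in[\Ssf]$. Choosing the entries before position $j$ and
then those after it, we see that $\Pc_{i,j}$ has size
\begin{equation}
\label{eq: class size}
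c_j(t)=(\Nsf-t)_{j-1}\,(\Nsf-j)_{\Ssf-j}.
\end{equation}
Put $\Ec_t=\{(j,e): j\in[\Ssf],\ 0\le e<c_j(t)\}$. Since $\Ssf!\,\Omega_t$
tuples meet $\Tc$, the partition gives
\begin{equation}
\label{eq: count}
t\,|\Ec_t|=\Ssf!\,\Omega_t.
\end{equation}

\begin{lemma}
\label{lm: triangular}
Let $\Tc$ be a set of $t\ge1$ servers. The linear map
\begin{equation*}
(z_v: v\text{ meets }\Tc)\ \longmapsto\
\big(p_{i,j,e}(z): i\in\Tc,\ (j,e)\in\Ec_t\big)
\end{equation*}
is a bijection.
\end{lemma}

\begin{IEEEproof}
Group the outputs by $(i,j)$ and the inputs by the classes $\Pc_{i,j}$, and
list the groups in order of increasing $j$. A tuple with $v_j=i\in\Tc$ either
lies in $\Pc_{i,j}$ or has an earlier entry in $\Tc$, in which case it lies in
some $\Pc_{i',j'}$ with $j'<j$. The matrix of the map is therefore block
triangular. Its diagonal block at $(i,j)$ is $(\theta_v^{\,e})$, with
$0\le e<c_j(t)$ and $v\in\Pc_{i,j}$. This is a square Vandermonde matrix with
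distinct nodes (empty if $c_j(t)=0$), so it is invertible.
\end{IEEEproof}

\emph{Encoding:}
By~\eqref{eq: class size}, each $c_j(t)$ is nonincreasing in $t$, and $c_2(t)$
is strictly decreasing. As $\Nsf-\Msf<\Nr$, we have
$\Ec_{\Nr}\subsetneq\Ec_{\Nsf-\Msf}$. Set
\begin{equation}
\label{eq: rn}
r=|\Ec_{\Nsf-\Msf}|,\qquad
n=\Nr\big(|\Ec_{\Nsf-\Msf}|-|\Ec_{\Nr}|\big)>0,
\end{equation}
and let $\Lsf=mn$, so that the gradients lie in $\FF^n$.

Cut a vector $w\in\FF^n$ into blocks of $\Nr$ symbols, one for each
$(j,e)\in\Ec_{\Nsf-\Msf}\setminus\Ec_{\Nr}$. Let $f^w_{j,e}$ be the polynomial
of degree less than $\Nr$ whose coefficients are the block $(j,e)$. For
$(j,e)\in\Ec_{\Nr}$, let $f^w_{j,e}=0$. In both cases $f^w_{j,e}$ is linear
in $w$.

For each $k$, fix a set $\Tc_k$ of exactly $\Nsf-\Msf$ servers that contains
all servers outside $\Dc_k$. By Lemma~\ref{lm: triangular}, there is a unique
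$y_k\in\FF^\Pc$, supported on the tuples meeting $\Tc_k$, such that
\begin{equation}
\label{eq: cancel}
p_{i,j,e}(y_k)+f^{g_k}_{j,e}(a_i)=0
\end{equation}
for all $i\in\Tc_k$ and $(j,e)\in\Ec_{\Nsf-\Msf}$. The vector $y_k$ is a
function of $g_k$ alone. With $z=Q+\sum_ky_k$, server $i$ sends the $r$
symbols
\begin{equation}
\label{eq: message}
X_{i,j,e}=p_{i,j,e}(z)+f^{g}_{j,e}(a_i),\qquad (j,e)\in\Ec_{\Nsf-\Msf}.
\end{equation}
It is able to do so because, by linearity,
\begin{equation*}
X_{i,j,e}=p_{i,j,e}(Q)
+\sum_{k}\Big[p_{i,j,e}(y_k)+f^{g_k}_{j,e}(a_i)\Big].
\end{equation*}
The first term uses only its own keys. The $k$th bracket depends only on
$g_k$, and it vanishes by~\eqref{eq: cancel} if $i\notin\Dc_k$.
Thus~\eqref{eq: local} holds.

\emph{Decoding:}
Suppose the user hears from a set $\Uc$ of $\Nr$ servers. For
$(j,e)\in\Ec_{\Nr}$, the symbol $X_{i,j,e}$ equals $p_{i,j,e}(z)$. By
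Lemma~\ref{lm: triangular} with $\Tc=\Uc$, these symbols determine $z_v$ for
every $v$ meeting $\Uc$. No other coordinate of $z$ occurs in the received
messages, so the user can subtract $p_{i,j,e}(z)$ from every received symbol.
What remains is the value of each $f^g_{j,e}$ at the $\Nr$ points $a_i$,
$i\in\Uc$. Interpolation gives these polynomials, and hence $g$.

{\bf Proof of security.}
Fix any values of $g_1,\ldots,g_\Ksf$. Then $z$ is a translate of $Q$, so it
is uniform on $\FF^\Pc$. By~\eqref{eq: message}, $(X_1,\ldots,X_\Nsf)$ is a
fixed function of $(g,z)$. Its conditional distribution given
$g_1,\ldots,g_\Ksf$ therefore depends only on $g$, which
is~\eqref{eq: security}.

{\bf Communication cost.}
The cost is $r/n$. By~\eqref{eq: rn} and~\eqref{eq: count},
\begin{equation*}
\frac nr=\Nr-\frac{\Nr\,|\Ec_{\Nr}|}{|\Ec_{\Nsf-\Msf}|}
=\Nr-\frac{\Omega_{\Nr}(\Nsf-\Msf)}{\Omega_{\Nsf-\Msf}}.
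\end{equation*}
This is~\eqref{eq: cost}, and Theorem~\ref{thm: cost} is proved.
\hfill$\blacksquare$

\section{Conclusion}
\label{sec: conclusion}
Indexing key symbols by ordered tuples reduces the achievability theorem
of~\cite{you} to one triangular linear system. The resulting code is explicit,
and the lower limit on the group size drops to $\Ssf\ge2$. In the range
treated in~\cite{you}, each of our keys has length $\Ssf!\,\Lsf/n$, which is
$(\Nsf-\Msf)\Lsf$ divided by the denominator of~\eqref{eq: you}, exactly as
there. The number of pieces per gradient is $\Ssf!/(\Nsf-\Msf)$ times theirs,
so the explicit code may need longer gradients. We do not determine the exact
value of $\Rsf^*$ for $\Ssf\le\Msf$.

\begin{thebibliography}{99}

\bibitem{tandon}
R.~Tandon, Q.~Lei, A.~G. Dimakis, and N.~Karampatziakis, ``Gradient coding:
Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017,
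pp.~3368--3376.

\bibitem{ye}
M.~Ye and E.~Abbe, ``Communication-computation efficient gradient coding,'' in
\emph{Proc. ICML}, 2018, pp.~5610--5619.

\bibitem{jahani}
T.~Jahani-Nezhad and M.~A. Maddah-Ali, ``Optimal communication-computation
trade-off in heterogeneous gradient coding,'' \emph{IEEE J. Sel. Areas Inf.
Theory}, vol.~2, no.~3, pp.~1002--1011, 2021.

\bibitem{wan22}
K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``On secure distributed linearly
separable computation,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~40, no.~3,
pp.~912--926, 2022.

\bibitem{zhaosum}
Y.~Zhao and H.~Sun, ``Secure summation: Capacity region, groupwise key, and
feasibility,'' arXiv:2205.08458, 2022.

\bibitem{wan24}
K.~Wan, X.~Yao, H.~Sun, M.~Ji, and G.~Caire, ``On the information theoretic
secure aggregation with uncoded groupwise keys,'' \emph{IEEE Trans. Inf.
Theory}, vol.~70, no.~9, pp.~6596--6619, 2024.

\bibitem{you}
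X.~You, K.~Wan, X.~Zhang, W.~Huang, R.~C. Qiu, and G.~Caire, ``On secure
gradient coding with uncoded groupwise keys,'' arXiv:2604.12578, 2026.

\bibitem{shum}
K.~W. Shum and Y.~Hu, ``Exact minimum-repair-bandwidth cooperative
regenerating codes for distributed storage systems,'' in \emph{Proc. IEEE
ISIT}, 2011, arXiv:1102.1609.

\bibitem{wang}
A.~Wang and Z.~Zhang, ``Exact cooperative regenerating codes with
minimum-repair-bandwidth for distributed storage,'' arXiv:1207.0879, 2012.

\bibitem{bitar}
R.~Bitar and S.~El~Rouayheb, ``Staircase codes for secret sharing with optimal
communication and read overheads,'' \emph{IEEE Trans. Inf. Theory}, vol.~64,
no.~2, pp.~933--943, 2018.

\bibitem{yi}
L.~Yi, J.~Zhu, K.~Wan, and X.~Tang, ``The capacity of information-theoretic
secure aggregation in federated learning,'' arXiv:2606.07277, 2026.

\bibitem{zhaodrop}
Y.~Zhao and H.~Sun, ``Information theoretic secure aggregation with user
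dropouts,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~11, pp.~7471--7484,
2022.

\end{thebibliography}

\appendices
\section{Order-Optimality Proof}
\label{pr: order}
Write $d=\Nr-\Nsf+\Msf=1/\Rsf_{\rm n}^*$.

The bound $\Rsf^*\ge1/d$ is the usual cut-set argument (compare
\cite{ye,jahani}). Take an assignment with $|\Dc_1|=\Msf$, and a set $\Uc$ of
$\Nr$ servers containing all $\Nsf-\Msf$ servers outside $\Dc_1$. Fix the keys
and $g_2,\ldots,g_\Ksf$. The messages from outside $\Dc_1$ are then constant,
so the other $d$ messages from $\Uc$ must distinguish all $q^\Lsf$ values of
$g_1$. One of them therefore has length at least $\Lsf/d$.

Theorem~\ref{thm: cost} gives $\Rsf^*\le\Rsf$, and~\eqref{eq: you} can be
rewritten as
\begin{equation}
\label{eq: gap}
\frac1\Rsf=d-\frac{(\Nsf-\Msf)\binom{\Msf}{\Ssf}}
{\binom{\Nsf}{\Ssf}-\binom{\Msf}{\Ssf}}.
\end{equation}
If $\Ssf>\Msf$, the last term is zero, so $\Rsf=\Rsf^*=1/d$.

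Suppose $\Ssf\le\Msf$. The denominator in~\eqref{eq: gap} counts the
$\Ssf$-subsets of $[\Nsf]$ that are not contained in $[\Msf]$. Those with
exactly one element outside $[\Msf]$ already number
$(\Nsf-\Msf)\binom{\Msf}{\Ssf-1}$. Hence the last term of~\eqref{eq: gap} is
at most
\begin{equation*}
\frac{\binom{\Msf}{\Ssf}}{\binom{\Msf}{\Ssf-1}}
=\frac{\Msf-\Ssf+1}{\Ssf}\le\frac d\Ssf,
\end{equation*}
where the inequality uses $\Ssf\ge\Nsf-\Nr+1$. Thus
$1/\Rsf\ge d(\Ssf-1)/\Ssf$, and $\Ssf/(\Ssf-1)\le2$ because $\Ssf\ge2$. This
proves Theorem~\ref{thm: order}.\hfill$\blacksquare$

\end{document}
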